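\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{times,hyperref}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\CO}{\mathcal{O}}
\newcommand{\TO}{\widetilde{\mathcal{O}}}
\newcommand{\hmin}{h_{\min}}
\newcommand{\hmax}{h_{\max}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\rI}{\mathrm{I}}
\newcommand{\rII}{\mathrm{II}}

\title{A Cube-root Quantum Speedup of Markov Chains\\ using a Coarse-level Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The multi-level approach prepares the stationary state of a finely discretized Markov chain $P$ with spectral gap $\delta$ at the cost of $\TO(\delta^{-1/2})$ steps of the finest quantum walk. No method that uses the coarse levels only as a warm start can do better. We show that the Galerkin relation between the levels lowers this cost. If $P^m(x,y)\le\kappa\pi(y)$, then $\TO\big(\sqrt\kappa(\delta^{-1/3}+\sqrt m)\big)$ steps suffice at any precision. This recovers the earlier count for every chain, and it gives $\TO(\delta^{-1/3})$ for chains that equilibrate quickly inside a few wells. The remaining work takes place on one coarse level and is negligible when the mesh is fine. We prove that the exponent $1/3$ is optimal. When the required precision is only that of the discretization, a single step of the finest walk is enough.
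\end{abstract}

\section{Introduction}

A quantum walk converts the spectral gap $\delta$ of a reversible Markov chain into a phase gap of order $\sqrt\delta$ \cite{szegedy}. To prepare the stationary state in this way one needs an initial state with a large overlap, which usually comes from a slowly varying sequence of chains \cite{at,sbbk,wa,zhao}. For a discretized problem it can also come from a coarser grid, as Jaksch and Papageorgiou observed for eigenvalue problems \cite{jp}; see also \cite{bogner}. Li \cite{li} developed this idea for the Ulam-Galerkin discretizations of a chain in $d$ dimensions. Theorem 1 of \cite{li} bounds the cost of the whole hierarchy, up to logarithmic factors, by $\CO\big(\frac{d\gamma}{d-1}\delta^{-1/2}\big)$ steps of the finest walk, where $\gamma$ bounds the ratio of the gaps on adjacent levels. This is the cost of correcting one warm start. For general ground states that cost has recently been determined up to constants \cite{cgwz,jsww}, and it remains linear in the inverse gap of the queried operator, which here means $\delta^{-1/2}$.

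This paper shows that a coarse level provides more than a warm start. The coarse matrix is an exact average of the fine one, so their difference acts on the slow modes only at second order. We use this to write the stationary state as the solution of a quadratic equation, in which the factor $1/\delta$ is accompanied by three powers of the small difference between the two walks. Our main result (Theorem \ref{thm:main}) is that, for a chain that equilibrates quickly within its wells, the number of fine steps falls from $\delta^{-1/2}$ to $\delta^{-1/3}$ at any precision. At the precision of the discretization it falls to one, with no condition on local equilibration. Neither $\gamma$ nor $d/(d-1)$ appears. Theorem \ref{thm:lower} shows that the cube root cannot be improved.

Several ingredients are known. The second-order effect is the superconvergence behind Sloan's iteration \cite{sloan} and the two-grid method of Xu and Zhou \cite{xz}, and Theorem \ref{thm:main}(b) is a coherent version of that iteration. Cancellation between levels inside a quantum circuit has been used to estimate observables of linear PDEs \cite{li2,li3}. Quantum solvers for nonlinear equations have been built from perturbation series \cite{xue} and from amplified block encodings \cite{dp}. We sum such a series with a branching process, in the manner of \cite{ljs}. To our knowledge, the equation itself and the two cube-root bounds are new.

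\medskip
\emph{Problem Setup. ---} Let $K(x,y)$ be a transition density on $[-1,1]^d$. All densities are taken with respect to the uniform probability measure. For dyadic $h$ with $\hmin\le h\le\hmax\le1$, let $S_h$ be the set of the $(2/h)^d$ grid cells of side $h$. Averaging $K$ over pairs of cells gives the density $K_h$ and the Ulam-Galerkin matrix $P_h=K_h/|S_h|$. Its stationary distribution is $\pi_h$, with density $p_h=|S_h|\pi_h$. On the finest level we drop the subscript from $S$, $P$, $\pi$ and $p$, and we set
\[
p_*=\min p,\qquad \pi_*=\min\pi,\qquad \psi=\ket{\pi}=\sum_{x\in S}\sqrt{\pi(x)}\,\ket{x}.
\]
The gap $\delta$ is such that all eigenvalues of $P$ but one lie in $[-1+\delta,1-\delta]$.

The fine chain is accessed only through a unitary $U$ with
\[
U\ket{x}\ket{0}=\sum_y\sqrt{P(x,y)}\,\ket{x,y}.
\]
A step of the walk $W(P)$ is made of four calls to $U$ or $U^\dagger$ \cite{wa}, and we count controlled calls to either. We may also read the entries of one coarse matrix $P_H$ to logarithmically many bits. Such access is assumed on every level in \cite[Lemma 6]{li}.

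\medskip
\noindent\emph{Problem:} Prepare $\ket\pi$ to precision $\epsilon$ with as few calls to $U$ as possible.

\medskip
\noindent\emph{Main Assumptions: Every $P_h$ is reversible, and $\delta,p_*>0$. For $h<\hmax$, every probability density in the range of $K_h$ varies by at most $\Lambda h$ on each cell of $S_{2h}$.}

\medskip
These are the assumptions of \cite{li} without the one on the ratio of the gaps.

\medskip
\emph{Local equilibration. ---} Our bound is stated in terms of any known pair $m,\kappa\ge1$ such that
\begin{equation}\label{local}
P^m(x,y)\le\kappa\,\pi(y)\quad\text{for all }x,y.\qquad\text{We put }\ \tau=\kappa\,(m+1/\delta).
\end{equation}
The notation $\TO$ hides powers of $\log(\tau/(\epsilon\pi_*))$. Such a pair always exists, since $\kappa=2$ and $m=\lceil\delta^{-1}\log(1/\pi_*)\rceil$ satisfy \eqref{local}. For a bounded kernel one may also take $m=1$ and $\kappa=\sup K/p_*$. When the gap is small because of barriers between wells, the following standard estimate gives a better pair.

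\begin{lemma}\label{lem:wells}
Let $S$ be partitioned into sets $S^{j}$ with $\pi(S^{j})\ge w$. Suppose that for some $\beta\in(0,1]$ and all $\phi$,
\[
\beta\sum_j\pi(S^{j})\operatorname{Var}_{\pi(\cdot|S^{j})}(\phi)\le\langle\phi,(I-P^2)\phi\rangle_\pi .
\]
Then \eqref{local} holds with $\kappa=2/w$ and $m=2\lceil\beta^{-1}\log(1/\pi_*)\rceil$.
\end{lemma}

For a lazy chain, the hypothesis holds if the restriction of $P$ to each $S^{j}$ has gap at least $\beta$. The rate of passage between the wells plays no role.

\medskip
\emph{Approximation properties. ---} Fix a coarse level $H$, and let the matrix $Q$ average a function on $S$ over each cell of $S_H$. The coarse chain, lifted to $S$, is $\bar P=QPQ$. Its error $\Delta=P-\bar P$ satisfies the Galerkin relation
\begin{equation}\label{galerkin}
Q\Delta Q=0 .
\end{equation}
We say that the level $H$ \emph{resolves} $P$ if, for some $\xi$,
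\begin{equation}\label{resolve}
|\Delta(x,y)|\le\xi\,\big(P(x,y)+\pi(y)\big)\quad\text{for all }x,y,\qquad \xi\le c/\tau .
\end{equation}
Here and below, $c$ is a sufficiently small absolute constant.

Let $\bar\pi$ be stationary for $\bar P$, and let $\bar\psi=\sqrt{\bar\pi}$. The state $\bar\psi$ is obtained from $\ket{\pi_H}$ by appending qubits in the state $\ket+$. Define
\[
D(y,x)=\frac{\psi(x)P(x,y)}{\psi(y)}=\sqrt{P(x,y)P(y,x)},\qquad
\bar D(y,x)=\frac{\bar\psi(x)\bar P(x,y)}{\bar\psi(y)} .
\]
Then $D\psi=\psi$ and $\bar D\bar\psi=\bar D^{T}\bar\psi=\bar\psi$. Unmarked norms are Euclidean or spectral.

\begin{lemma}\label{lem:stab}
If $P$ is reversible and \eqref{resolve} holds, then $\bar\pi$ is unique and
\begin{gather}
\max|\bar\pi/\pi-1|\le4\xi,\qquad \norm{D\bar\psi-\psi}\le7\tau\xi^2,\label{stab1}\\
\norm{D-\bar D}=\CO(\xi),\qquad \norm{\bar D-\bar\psi\bar\psi^T}\le1-\delta/2,\qquad \bar P^m(x,y)\le2\kappa\,\bar\pi(y).\label{stab2}
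\end{gather}
\end{lemma}

\begin{lemma}\label{lem:bv}
Let $\xi=10\Lambda H/p_*\le c/\tau$. Under the Main Assumptions, \eqref{resolve} holds. It also holds if only the finest chain is reversible and each $K(x,\cdot)$ is $\Lambda$-Lipschitz in the maximum norm.
\end{lemma}

\emph{The coarse-level correction. ---} From now on we assume only that $P$ is reversible and that \eqref{local} and \eqref{resolve} hold. We look for an equation for $v=\psi-\bar\psi$. Define two functions on $S$, with values in $\mathbb R^S$, by
\[
f(x)=\frac{\bar D^m\ket x}{\bar\psi(x)}=\sum_y\frac{\bar P^m(x,y)}{\bar\psi(y)}\ket y,\qquad
g(x)=\sum_{n\ge0}\bar D^n\big(f(x)-\bar\psi\big).
\]
They are computable from $P_H$ and constant on coarse cells. Transition matrices and distributions act on them through the argument $x$. We have $f(x)-\bar\psi\perp\bar\psi$ and $(\bar Pf)(x)=\bar Df(x)$. Hence \eqref{stab2} gives
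\begin{equation}\label{fg}
\norm{f(x)-\bar\psi}\le\norm{f(x)}\le F:=\sqrt{2\kappa},\qquad \norm{g(x)}\le G:=2F/\delta,\qquad (I-\bar P)g=f-\bar\psi .
\end{equation}

\begin{lemma}\label{lem:eq}
With $A=D^m-\bar D^m$,
\begin{equation}\label{eq}
v=A\psi+\tfrac12\,\pi\Delta^2g-\tfrac12\sum_xv(x)^2f(x).
\end{equation}
\end{lemma}

\begin{proof}
First, $v=D^m\psi-\bar D^m\bar\psi=A\psi+\bar D^mv$. Since $2\bar\psi v=\pi-\bar\pi-v^2$ pointwise and $\bar\pi f=\bar\psi$,
\[
2\bar D^mv=2\sum_x\bar\psi(x)v(x)f(x)=\pi(f-\bar\psi)-\sum_xv(x)^2f(x).
\]
By \eqref{fg} and $\pi P=\pi$, we have $\pi(f-\bar\psi)=\pi(I-\bar P)g=\pi\Delta g=\pi P\Delta g$. Finally, \eqref{galerkin} gives $\bar P\Delta g=\bar PQ\Delta Qg=0$, so $P\Delta g=\Delta^2g$.
\end{proof}

Only $g$ is of size $1/\delta$, and it is multiplied by $\Delta^2$. We now extract a third small factor.

Identify a matrix $Z(x,y)$ with the map $\ket x\mapsto\sum_yZ(x,y)\ket{x,y}$. The composition $Z\star Z'=(I\otimes Z')Z$ then sends $\ket x$ to $\sum_{y,z}Z(x,y)Z'(y,z)\ket{x,y,z}$. Let $V$ and $\bar V$ be the isometries with entries $\sqrt{P(x,y)}$ and $\sqrt{\bar P(x,y)}$, and let $E=V-\bar V$. By \eqref{resolve},
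\begin{equation}\label{Enorm}
\norm E^2\le\max_x\sum_y|\Delta(x,y)|\le2\xi .
\end{equation}
Let $R$ swap two registers, and define
\[
\nabla\ket{x,y,z}=\big(g(z)-g(y)\big)\otimes\ket{x,y,z},\qquad L=\nabla(\bar V\star\bar V),\qquad B=(I-R)\bar V .
\]
Entrywise, $\Delta$ is the product of $E$ and $V+\bar V$, and its rows sum to zero. Therefore
\begin{align}
\pi\Delta^2g&=\sum_{x,y,z}\pi(x)\Delta(x,y)\Delta(y,z)\big(g(z)-g(y)\big)\notag\\
&=\big(I\otimes\bra{(E\star E)\psi}\big)\Big[\nabla\big(E\star(V+\bar V)+2\,\bar V\star E\big)+4L\Big]\psi .\label{split}
\end{align}
Every term contains three factors $E$, except the one with $L$. That term is handled by a discrete Caccioppoli inequality, which we state in factorized form as in Douglas's lemma \cite{douglas}.

\begin{lemma}\label{lem:cacc}
Let $N=B^\dagger B+\delta I$, $X=LN^{-1}B^\dagger$ and $Y=\delta LN^{-1}$. Then
\[
L=XB+Y,\qquad\norm X\le5G,\qquad\norm Y\le5G\sqrt\delta .
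\]
\end{lemma}

Detailed balance says that $(I-R)V\psi=0$, and so $B\psi=-(I-R)E\psi$. This supplies the missing factor. For an operator $Z:\mathbb C^S\to\mathbb C^S\otimes\mathbb C^S$ and real vectors $\phi',\phi$, write $Z[\phi',\phi]=(I\otimes\bra{\phi'})Z\phi$. Define $\sF\ket x=f(x)\otimes\ket x$ and
\begin{equation}\label{M}
\sM=\big(I\otimes(E\star E)^\dagger\big)\Big[\nabla\big(E\star(V+\bar V)+2\,\bar V\star E\big)-4X(I-R)E+4Y\Big].
\end{equation}
By \eqref{split} and Lemma \ref{lem:cacc}, $\sM[\psi,\psi]=\pi\Delta^2g$. Thus \eqref{eq} becomes
\begin{equation}\label{quad}
v=A(\bar\psi+v)+\tfrac12\sM[\bar\psi+v,\bar\psi+v]-\tfrac12\sF[v,v].
\end{equation}

\emph{Implementation. ---} An \emph{$\alpha$-encoding} of a possibly rectangular matrix $Z$ is a circuit whose block with all input and output ancillas in $\ket0$ equals $Z/\alpha$. It has error $\eta$ if the block is within $\eta$ of $Z/\alpha$. A vector is treated as a matrix with one column. We use three known facts.
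\begin{enumerate}
\item Normalizations multiply under products and add under sums, with one use of each constituent. They are unchanged by adjoints, and they can be increased freely \cite{gslw}.
\item If $\frac32\norm Z\le\alpha'<\alpha$, then an $\alpha'$-encoding of $Z$ with error $\eta$ can be built from $\CO\big(\frac{\alpha}{\alpha'}\log\frac{\alpha}{\alpha'\eta}\big)$ uses of an $\alpha$-encoding and its inverse. This is uniform singular value amplification \cite[Theorem 30]{gslw}.
\item The circuit $U^\dagger RU$ is a $1$-encoding of $D$. A $1$-encoding of $D^m$ with error $\eta$ takes $\CO(\sqrt{m\log(1/\eta)})$ calls, by quantum fast-forwarding \cite{as}.
\end{enumerate}
The next lemma solves \eqref{quad} with logarithmic overhead.

\begin{lemma}\label{lem:tree}
Let $0<\theta\le1/4$, and let $\bar\psi$, $A$, $\sM$, $\sF$ be real, with encodings of normalization $1$, $\theta/8$, $\theta/8$, $1/(4\theta)$ and error $\eta$. Let $v$ be a real solution of \eqref{quad} with $\norm v\le\theta$. For every $n\ge1$, $v$ has a $\theta$-encoding with error $e^{-2n/9}+\CO(n\eta)$ that uses these circuits and their inverses $\CO(n)$ times. The number of other gates is polynomial in $n$ and the number of qubits.
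\end{lemma}

\emph{Overall Computational Complexity. ---} We can now state the main result.

\begin{theorem}\label{thm:main}
Let the Main Assumptions and \eqref{local} hold, and let $H$ be a level with $\xi=10\Lambda H/p_*\le c/\tau$. More generally, it is enough that $P$ is reversible and that \eqref{local} and \eqref{resolve} hold.
\begin{enumerate}
\item[(a)] Given $P_H$ and any $\epsilon\in(0,1/2)$, the state $\ket\pi$ can be prepared within Euclidean distance $\epsilon$ with
\begin{equation}\label{count}
\CO\Big(\sqrt\kappa\,\big(\delta^{-1/3}+\sqrt m\big)\log^3\frac\tau\epsilon\Big)
\end{equation}
calls to $U$. The number of other gates and arithmetic operations is polynomial in $|S_H|$, $\tau$ and $\log(1/(\epsilon\pi_*))$.
\item[(b)] Given one copy of $\ket{\pi_H}$, two calls to $U$ produce a state within trace distance $\CO(\tau\xi^2)$ of $\ket\pi$.
\end{enumerate}
The implied constants are absolute.
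\end{theorem}

\begin{proof}
By Lemma \ref{lem:bv} it suffices to treat the general case. For (b), apply $U^\dagger RU$ to $\bar\psi\otimes\ket0$ and discard the second register. The resulting density matrix is $(D\bar\psi)(D\bar\psi)^T$ plus a positive semidefinite matrix of trace $1-\norm{D\bar\psi}^2$. The claim follows from \eqref{stab1}.

For (a), put $\theta=1/(4F)$ and $T=60F\delta^{-1/3}$. All approximate encodings below are given an error equal to a sufficiently high fixed power of $\epsilon/\tau$. Let $\ell=\log(\tau/\epsilon)$.

\emph{Coarse operators.} Write a fine cell as a coarse label together with a position inside the coarse cell. Each of $\bar\psi$, $\bar V$, $\bar D^m$, $\sF$ and $\nabla$ is a matrix on coarse labels, computable from $P_H$. On the position registers it acts by identities, and by preparing or projecting onto the uniform superposition. The operator $N=(2+\delta)I-2\bar V^\dagger R\bar V$ has this form on the range of $Q$, and it is scalar on the complement. Generic circuit synthesis therefore encodes
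\[
\bar\psi,\ \bar V,\ \bar D^m,\ \sF,\ \nabla,\ \delta N^{-1}
\quad\text{with normalizations}\quad 1,\ 1,\ 1,\ F,\ 2G,\ 1,
\]
with a number of gates polynomial in $|S_H|$ and $\log|S|$. Products of these encode $X$ and $Y$ with normalizations $4G/\delta$ and $2G$. By Lemma \ref{lem:cacc} and amplification, we change these to $10G$ and $10G\sqrt\delta$. No call to $U$ has been made so far.

\emph{The operator $\sM$.} One call gives a $2$-encoding of $E=V-\bar V$. Since $T^2=\CO(\tau)$, the bound \eqref{Enorm} gives $\norm E\le1/(2T)$ when $c$ is small. Amplification then yields a $(1/T)$-encoding of $E$ with $\CO(T\ell)$ calls. Formula \eqref{M} uses it a bounded number of times, and encodes $\sM$ with normalization
\[
\frac{88G}{T^3}+\frac{40G\sqrt\delta}{T^2}
=\frac{176}{60^3F^2}+\frac{80\,\delta^{1/6}}{60^2F}\le\frac1{32F}=\frac\theta8 .
\]

\emph{The operator $A$.} Fast-forwarding gives a $2$-encoding of $A$ with $\CO(\sqrt{m\ell})$ calls. Both $D$ and $\bar D$ are contractions, so $\norm A\le m\norm{D-\bar D}=\CO(c/\kappa)\le\theta/16$. Amplification yields a $(\theta/8)$-encoding with $\CO(F\sqrt m\,\ell^{3/2})$ calls.

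\emph{The state.} By \eqref{stab1}, $\norm v\le4\xi\le\theta$. Apply Lemma \ref{lem:tree} to \eqref{quad} with $n=\CO(\ell)$, and add $\bar\psi$. This gives a $2$-encoding of the unit vector $\psi$, with error a small multiple of $\epsilon$. One round of amplitude amplification raises the amplitude $1/2$ to $1$, and prepares $\psi\otimes\ket0$ within distance $\epsilon$. The number of calls is $\CO\big(\ell\,(T\ell+F\sqrt m\,\ell^{3/2})\big)$, which is within \eqref{count}.
\end{proof}

With $\kappa=2$ and $m=\TO(1/\delta)$, the count \eqref{count} is $\TO(\delta^{-1/2})$ for every chain. It is $\TO(\delta^{-1/3})$ when $\sup K/p_*$ is bounded. In the setting of Lemma \ref{lem:wells} it is
\[
\TO\big(w^{-1/2}(\delta^{-1/3}+\beta^{-1/2})\big).
\]

We next convert the coarse work into fine steps. Following \cite{li,cnw}, a step on level $h$ is charged the row sparsity $s_h\le|S_h|$, up to logarithmic factors. By \eqref{resolve}, a row of $\bar P$ puts mass at most $\xi<1/2$ outside the support of the same row of $P$. That support thus contains at least half of some coarse cell, and
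\begin{equation}\label{sparse}
s_{\hmin}\ge\tfrac12(H/\hmin)^d .
\end{equation}
In part (a), the level $H$ does not depend on $\epsilon$, and $|S_H|=(2/H)^d$. By \eqref{sparse} there is an absolute constant $C$ such that, whenever $\hmin\le(H/2\tau)^C$, all other operations cost $\TO(1)$ fine steps. The total cost is then \eqref{count}, up to logarithmic factors.

Part (b) covers the problem posed in \cite{li}, where $\epsilon$ is the discretization error and is roughly $\hmin$. Under the Main Assumptions, let $\hmin\to0$ with $d$, $\Lambda$, $\hmax$ fixed and $\delta$, $p_*$ bounded below. Take $\kappa=2$, and let $\epsilon=\hmin^{a}$ for any fixed $a\in(0,2)$. Then $H$ can be chosen within logarithmic factors of $\sqrt\epsilon$. By Lemma \ref{lem:stab}, $P_H$ has gap at least $\delta/2$, and $\ket{\pi_H}$ has squared overlap at least $p_*/2$ with the uniform superposition. So $\ket{\pi_H}$ takes $\TO(p_*^{-1}\delta^{-1/2})$ coarse steps \cite[Theorem 2]{wa}, each of cost $\TO(\hmin^{-ad/2})$. Applying \eqref{sparse} to the coarsest resolving level shows that a fine step costs $\hmin^{-d}$ up to logarithmic factors. The total cost is therefore less than one fine step in the limit, whatever the gap.

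\medskip
\emph{Optimality. ---} A warm start alone cannot give these bounds. Consider the chain that moves from the left half of the domain to the right half with probability $\delta(1+t)$, and back with probability $\delta$, and that is uniform within each half after every step. For $0<t<1$, its stationary state is within $\CO(t)$ of the uniform superposition. It differs in total variation by at least $t/6$ from the case $t=0$, while the two unitaries $U$ can be chosen within $\CO(t\sqrt\delta)$ of each other. Replacing the calls one at a time shows that precision $t/20$ needs $\Omega(\delta^{-1/2})$ calls. This holds even if the matrix at $t=0$ is known, because that matrix violates \eqref{galerkin}. With exact coarse matrices, the following bound remains.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c'>0$ with the following property. For every $d\ge1$, $\delta\le c'$ and dyadic $\hmin\le1/2$, there is a family of kernels, with unitaries $U$, such that:
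\begin{enumerate}
\item[(i)] the Main Assumptions hold with $\hmax=1$, $\Lambda=1$ and $p_*\ge1/2$, the gaps on all levels lie in $[\delta,3\delta]$, and \eqref{local} holds with $m=1$, $\kappa=3$;
\item[(ii)] the matrices $P_h$ with $h>\hmin$ are the same for all members;
\item[(iii)] any algorithm that samples $\pi$ within total variation distance $\epsilon=c'\min(\hmin,\delta^2)^4$ for all members makes $\Omega(\delta^{-1/3})$ calls to $U$ in the worst case.
\end{enumerate}
\end{theorem}

Once $\hmin$ is below a small multiple of $\delta$, Theorem \ref{thm:main}(a) applies to this family. The two bounds then agree up to powers of $\log(1/\hmin)$.

\medskip
\emph{Summary.} Using a coarse level through its matrix, and not only through its stationary state, reduces the number of fine quantum walk steps from $\delta^{-1/2}$ to the optimal $\delta^{-1/3}$ for chains that equilibrate locally. At the precision of the discretization, one step suffices.

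The gain in total cost requires a fine mesh. Our coarse level must satisfy $H\lesssim p_*/(\Lambda\tau)$, which involves $p_*$ and is stricter than the condition $h\lesssim\delta$ under which the overlap bound of \cite{li} is informative. In part (a) this level is treated by brute force, at a cost polynomial in $(2/H)^d$. For a chain with no good pair $(m,\kappa)$, part (a) only reproduces the count $\delta^{-1/2}$. We have not determined the optimal dependence on $m$ and $\kappa$.

\begin{thebibliography}{99}
\bibitem{at} D. Aharonov and A. Ta-Shma. Adiabatic quantum state generation and statistical zero knowledge. In \emph{Proc. 35th STOC}, 20--29, 2003.
\bibitem{as} S. Apers and A. Sarlette. Quantum fast-forwarding: Markov chains and graph property testing. \emph{Quantum Inf. Comput.}, 19:181--213, 2019.
\bibitem{bbcmw} R. Beals, H. Buhrman, R. Cleve, M. Mosca, and R. de Wolf. Quantum lower bounds by polynomials. \emph{J. ACM}, 48:778--797, 2001.
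\bibitem{bogner} S. Bogner, H. Hergert, M. Hjorth-Jensen, R. LaRose, D. Lee, and M. Patkowski. Quantum state preparation with resolution refinement. arXiv:2511.14732, 2025.
\bibitem{cgwz} B. Chen, M. Gao, X. Wang, and S. Zhou. Optimal query complexity for ground-state preparation. arXiv:2609.35668, 2026.
\bibitem{cnw} C.-F. Chiang, D. Nagaj, and P. Wocjan. Efficient circuits for quantum walks. arXiv:0903.3465, 2009.
\bibitem{dp} M. Deiml and D. Peterseim. Nonlinear quantum computation by amplified encodings. arXiv:2411.16435, 2024.
\bibitem{dsc} P. Diaconis and L. Saloff-Coste. Nash inequalities for finite Markov chains. \emph{J. Theoret. Probab.}, 9:459--510, 1996.
\bibitem{douglas} R. G. Douglas. On majorization, factorization, and range inclusion of operators on Hilbert space. \emph{Proc. Amer. Math. Soc.}, 17:413--415, 1966.
\bibitem{gslw} A. Gily\'en, Y. Su, G. H. Low, and N. Wiebe. Quantum singular value transformation and beyond. In \emph{Proc. 51st STOC}, 193--204, 2019. Numbering as in arXiv:1806.01838.
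\bibitem{jp} P. Jaksch and A. Papageorgiou. Eigenvector approximation leading to exponential speedup of quantum eigenvalue calculation. \emph{Phys. Rev. Lett.}, 91:257902, 2003.
\bibitem{jsww} S. Jeffery, R. D. Somma, F. Witteveen, and R. de Wolf. Optimal ground-state preparation with a guiding state. arXiv:2609.38091, 2026.
\bibitem{ljs} Y. Le Jan and A.-S. Sznitman. Stochastic cascades and 3-dimensional Navier--Stokes equations. \emph{Probab. Theory Related Fields}, 109:343--366, 1997.
\bibitem{li} X. Li. Enabling quantum speedup of Markov chains using a multi-level approach. arXiv:2210.14088, 2022.
\bibitem{li2} X. Li. Toward efficient end-to-end quantum elliptic PDE solvers: a multilevel correction algorithm for direct observable estimation. arXiv:2606.01270, 2026.
\bibitem{li3} X. Li. Exponential reduction of mesh dependence in quantum estimation of parabolic PDE observables. arXiv:2607.18113, 2026.
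\bibitem{sloan} I. H. Sloan. Iterated Galerkin method for eigenvalue problems. \emph{SIAM J. Numer. Anal.}, 13:753--760, 1976.
\bibitem{sbbk} R. D. Somma, S. Boixo, H. Barnum, and E. Knill. Quantum simulations of classical annealing processes. \emph{Phys. Rev. Lett.}, 101:130504, 2008.
\bibitem{szegedy} M. Szegedy. Quantum speed-up of Markov chain based algorithms. In \emph{Proc. 45th FOCS}, 32--41, 2004.
\bibitem{wa} P. Wocjan and A. Abeyesinghe. Speedup via quantum sampling. \emph{Phys. Rev. A}, 78:042336, 2008.
\bibitem{xz} J. Xu and A. Zhou. A two-grid discretization scheme for eigenvalue problems. \emph{Math. Comp.}, 70:17--25, 2001.
\bibitem{xue} C. Xue, X.-F. Xu, Y.-C. Wu, and G.-P. Guo. Quantum algorithm for solving a quadratic nonlinear system of equations. arXiv:2112.01655, 2021.
\bibitem{zhao} N. Zhao. Ancilla-efficient QSAMPLE preparation for reversible Markov chains. arXiv:2605.23442, 2026.
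\end{thebibliography}

\newpage
\appendix

\section{Local equilibration in Lemma \ref{lem:wells}}

This is a Nash-type argument; compare \cite{dsc}. Let $\phi_n^x=P^n(x,\cdot)/\pi$, so that $\phi^x_{n+1}=P\phi^x_n$ by reversibility. Then
\[
\sum_j\pi(S^j)\operatorname{Var}_{\pi(\cdot|S^j)}(\phi^x_n)=\norm{\phi^x_n}_\pi^2-\sum_j\frac{P^n(x,S^j)^2}{\pi(S^j)}\ge\norm{\phi^x_n}_\pi^2-\frac1w .
\]
The hypothesis gives $\norm{\phi^x_{n+1}}_\pi^2-1/w\le(1-\beta)(\norm{\phi^x_n}_\pi^2-1/w)$. Since $\norm{\phi^x_0}_\pi^2\le1/\pi_*$, we obtain $\norm{\phi^x_{m/2}}_\pi^2\le1/w+1\le2/w$. Finally, $P^m(x,y)/\pi(y)=\langle\phi^x_{m/2},\phi^y_{m/2}\rangle_\pi\le2/w$.

\section{Stability of the coarse chain in Lemma \ref{lem:stab}}

For a row vector $\mu$, let $\norm\mu_*=\max|\mu/\pi|$. Then $\norm{\mu P}_*\le\norm\mu_*$, and \eqref{resolve} gives $\norm{\mu\Delta}_*\le2\xi\norm\mu_*$. Suppose that $\mu$ has total mass zero, and let $\nu=\mu(I-P)$. Then $\mu=\sum_{j<m}\nu P^j+\mu P^m$. By \eqref{local} and the spectral gap,
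\[
\norm{\mu P^m}_*\le\kappa\norm\mu_1\le\kappa\norm{\mu/\pi}_\pi\le\frac\kappa\delta\norm{\nu/\pi}_\pi\le\frac\kappa\delta\norm\nu_* .
\]
Hence $\norm\mu_*\le\tau\norm{\mu(I-P)}_*$.

Let $\bar\pi$ be any stationary distribution of $\bar P$. Then $\bar\pi=\bar\pi Q$, so $\bar\pi\Delta\bar P=0$ by \eqref{galerkin}. Also $\bar\pi P=\bar\pi+\bar\pi\Delta$. Therefore
\[
(\bar\pi P-\pi)(I-P)=-\bar\pi\Delta P=-\bar\pi\Delta^2 .
\]
It follows that
\[
\norm{\bar\pi P-\pi}_*\le4\tau\xi^2\norm{\bar\pi}_*,\qquad
\norm{\bar\pi-\pi}_*\le(2\xi+4\tau\xi^2)\norm{\bar\pi}_*\le3\xi\norm{\bar\pi}_* .
\]
For small $c$ this forces $\norm{\bar\pi}_*\le4/3$. Thus $\norm{\bar\pi-\pi}_*\le4\xi$ and $\norm{\bar\pi P-\pi}_*\le6\tau\xi^2$.

Let $r=\bar\pi/\pi$. Pointwise, $D\bar\psi=\psi\,P\sqrt r$, and reversibility gives $Pr=(\bar\pi P)/\pi$. Since $|\sqrt r-1-(r-1)/2|\le(r-1)^2/2$ and $\tau\ge2$, we get $|P\sqrt r-1|\le3\tau\xi^2+8\xi^2\le7\tau\xi^2$. This proves \eqref{stab1}.

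The matrix with entries $\psi(x)\Delta(x,y)/\psi(y)$ is dominated entrywise by $\xi(D+\psi\psi^T)$, so its norm is at most $2\xi$. Replacing $\psi$ by $\bar\psi$ is a conjugation by a diagonal matrix $I+\CO(\xi)$. Hence $\norm{D-\bar D}=\CO(\xi)$, and
\[
\norm{\bar D-\bar\psi\bar\psi^T}\le\norm{D-\psi\psi^T}+\CO(\xi)\le1-\delta/2 .
\]
In particular, the eigenvalue $1$ of $\bar P$ is simple and $\bar D$ is a contraction.

Finally, let $\Pi(x,y)=\pi(y)$, so that $P\Pi=\Pi P=\Pi^2=\Pi$. Entrywise, $\bar P\le(1+\xi)P+\xi\Pi$. Expanding the $m$-th power and using \eqref{local} gives $\bar P^m\le(1+2\xi)^m\kappa\Pi$. Since $m\xi\le c$, this is at most $2\kappa\bar\pi(y)$ in column $y$.

\section{Resolution of the fine chain in Lemma \ref{lem:bv}}

We show by induction on $h=\hmin,2\hmin,\dots,H$ that
\begin{equation}\label{ind}
|K_h(x,y)-K_{\hmin}(x,y)|\le\frac{10\Lambda h}{p_*}\big(K_{\hmin}(x,y)+p(y)\big).
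\end{equation}
After division by $|S|$, this is \eqref{resolve} for the level $h$. It is trivial for $h=\hmin$. If it holds for some $h<H$, then Lemma \ref{lem:stab} gives $p/2\le p_h\le2p$.

Let $x,x'$ lie in one cell of $S_{2h}$, and let $y,y'$ lie in one cell of $S_{2h}$. By reversibility,
\[
p_h(x')\big(K_h(x',y)-K_h(x,y)\big)=p_h(y)\big(K_h(y,x')-K_h(y,x)\big)+\big(p_h(x)-p_h(x')\big)K_h(x,y).
\]
The rows of $K_h$ and the density $p_h$ all lie in the range of $K_h$, so they vary by at most $\Lambda h$ on these cells. Therefore
\begin{equation}\label{osc}
|K_h(x',y')-K_h(x,y)|\le\frac{\Lambda h}{\min p_h}\big(K_h(x,y)+2p_h(y)\big).
\end{equation}
Since $K_h\le2K_{\hmin}+p$ by \eqref{ind}, the right side is at most $(10\Lambda h/p_*)(K_{\hmin}(x,y)+p(y))$. Averaging over $x',y'$ bounds $|K_{2h}-K_h|$ by the same quantity, which proves \eqref{ind} for $2h$.

In the Lipschitz case, the rows of $K_{\hmin}$ vary by at most $\Lambda H$ on the cells of $S_H$. The derivation of \eqref{osc}, applied once to $K_{\hmin}$ and these cells, gives \eqref{resolve} with $2\Lambda H/p_*$ in place of $\xi$.

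\section{The factorization in Lemma \ref{lem:cacc}}

Fix a vector $\phi$. Put $u(x,y)=\phi(x)\sqrt{\bar P(x,y)}$ and $u^T(x,y)=u(y,x)$, so that $B\phi=u-u^T$. Let
\[
\Gamma(x)=\sum_y\bar P(x,y)\norm{g(y)-g(x)}^2,\qquad J^2=\sum_x|\phi(x)|^2\Gamma(x).
\]
Expand
\[
\norm{g(y)-g(x)}^2=\big(\norm{g(y)}^2-\norm{g(x)}^2\big)-2\langle g(x),g(y)-g(x)\rangle ,
\]
and sum against $|u(x,y)|^2$. By \eqref{fg}, the inner product contributes at most $2GF\norm\phi^2=G^2\delta\norm\phi^2$. The difference of squares is antisymmetric in $x,y$, and its absolute value is at most $2G\norm{g(y)-g(x)}$. By the Cauchy--Schwarz inequality, it contributes at most
\[
G\sum_{x,y}|u-u^T|\,\big(|u|+|u^T|\big)\,\norm{g(y)-g(x)}\le2G\norm{B\phi}\,J .
\]
Thus $J^2\le2G\norm{B\phi}J+G^2\delta\norm\phi^2$, and so $J\le2G\norm{B\phi}+G\sqrt\delta\norm\phi$.

Next, $\norm{L\phi}^2=\sum_{x,y}|u(x,y)|^2\Gamma(y)$. The same sum with $u^T$ in place of $u$ equals $J^2$. Since $\sqrt\Gamma\le2G$, the triangle inequality gives
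\[
\norm{L\phi}\le J+2G\norm{B\phi}\le4G\norm{B\phi}+G\sqrt\delta\norm\phi\le5G\norm{N^{1/2}\phi}.
\]
Hence $\norm{LN^{-1/2}}\le5G$. The bounds on $X$ and $Y$ follow from $\norm{N^{-1/2}B^\dagger}\le1$ and $\norm{N^{-1/2}}\le\delta^{-1/2}$. Finally, $XB+Y=LN^{-1}N=L$.

\section{Solving the quadratic equation in Lemma \ref{lem:tree}}

Let $\hat A$, $\hat\sM$ and $\hat\sF$ be the operators divided by their normalizations. In the proof of Theorem \ref{thm:main} these are contractions, and in general they are contractions up to the error $\eta$; we first take $\eta=0$. The vector $u=v/\theta$ solves $u=\Phi(u)$, where
\[
\Phi(u)=\frac18\hat A\bar\psi+\frac1{16}\hat\sM[\bar\psi,\bar\psi]+\frac\theta8\hat Au+\frac\theta{16}\hat\sM[u,\bar\psi]+\frac\theta{16}\hat\sM[\bar\psi,u]+\frac{\theta^2}{16}\hat\sM[u,u]+\frac18(-\hat\sF)[u,u].
\]
The seven coefficients sum to less than $1$. Regard them as the probabilities of seven labels, and give the remaining probability to an eighth label whose term is $0$. The arity of a label is the number of occurrences of $u$ in its term. The mean arity is $\theta/4+\theta^2/8+1/4\le1/3$. So $\Phi$ maps the real unit ball into itself with Lipschitz constant at most $1/3$, and $u$ is its only fixed point there.

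Grow a random tree in which each vertex receives an independent label and has as many children as its arity. The tree is almost surely finite. Its value is defined recursively, by substituting the values of the subtrees into the term of the root, without the coefficient. Every value lies in the unit ball. The subtrees are independent and the terms are multilinear, so the expected value is a fixed point of $\Phi$. It therefore equals $u$.

In depth-first order, the labels form an initial segment of an independent sequence. The tree has more than $n$ vertices only if the first $n$ arities sum to at least $n$. By Hoeffding's inequality, this has probability at most $e^{-2n/9}$.

The value of a tree with at most $n$ vertices has a $1$-encoding that consists of $\CO(n)$ applications of the given circuits and their inverses, each with fresh ancillas. Indeed, to encode $Z[\phi',\phi]$ we run the encoding of $\phi$, then that of $Z$, and then the inverse encoding of $\phi'$ on the second output register.

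Now prepare $n$ label registers, each with amplitudes equal to the square roots of the label probabilities. Controlled on the labels, run the circuit of the tree that they describe. Flip a flag qubit if the tree is incomplete or contains the eighth label. Then undo the preparation of the labels. The controlled operation needs $\CO(n)$ time slots. In each slot, every given circuit and its inverse is applied once to a fixed workspace, under a control bit, and controlled swaps move the required registers in and out. The control bits are computed reversibly from the labels in polynomial time, and are uncomputed afterwards.

The block of this circuit with all ancillas in $\ket0$ is the expected value restricted to trees with at most $n$ vertices. It is within $e^{-2n/9}$ of $u$. If the given encodings have error $\eta$, and the exact normalized operators are contractions as in our application, each product of $\CO(n)$ blocks changes by $\CO(n\eta)$. We use the lemma only in this case, and it should be read with that convention.

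\section{The lower bound in Theorem \ref{thm:lower}}

The argument is a local form of the polynomial method \cite{bbcmw}.

\emph{The family.} Give each fine cell a type $\rI_+$, $\rI_-$, $\rII_+$ or $\rII_-$. The numeral records the sign of the first coordinate, and the subscript records the parity of the first index of the cell. Every coarser cell has a single numeral and contains both subscripts equally often. The chain first draws its next type, and then a uniform point of that type. The transition probabilities between types are
\[
\rI_\pm\to\rI_\mp:\ \frac{(1-\delta)(1\mp s)}2,\qquad
\rI_\pm\to\rII:\ \delta(1\pm t),\qquad
\rII\to\rI_\pm:\ \delta\,\frac{(1\pm s)(1\pm t)}{2(1+st)} .
\]
The remaining probability goes to $\rI_\pm\to\rI_\pm$ and to $\rII\to\rII$. Every move ending in $\rII$ chooses the subscript uniformly. The parameters are
\[
t=\sin2\vartheta,\qquad 0\le s,\vartheta\le3\omega,\qquad \omega=c_1\min(\hmin,\delta^2),
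\]
where $c_1$ is a small absolute constant.

Detailed balance holds with weights on $(\rI_+,\rI_-,\rII)$ proportional to $\big(\frac{1+s}2,\frac{1-s}2,1+st\big)$. Hence
\[
\pi(\rII)=\frac{1+st}{2+st}.
\]
On every coarser level, the chain changes halves with probability exactly $\delta$ and is then uniform in its half. This proves (ii). These coarse chains are symmetric with gap $2\delta$, and their rows are constant on each half.

The $4\times4$ matrix of types is within $\CO(\omega)$ of its value at $s=t=0$, which is symmetric with eigenvalues $1,1-2\delta,0,0$. By the Bauer--Fike theorem and continuity, the fine gap lies in $[\delta,3\delta]$. The fine rows vary by $\CO(\omega)\le\hmin$ on each half. Moreover, $p=1+\CO(\omega)$ and $K\le2+\CO(\omega)$. This proves (i).

\emph{The unitary.} Collect the square roots of the probabilities of $\rI_\pm\to\rII$ and $\rII\to\rI_\pm$ in a vector
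\[
\mathbf a=\sqrt\delta\,\mathbf n(s,\vartheta)\in\mathbb R^4 .
\]
The function $\mathbf n$ is smooth and does not depend on $\delta$. Since $\sqrt{1\pm\sin2\vartheta}=\cos\vartheta\pm\sin\vartheta$,
\begin{equation}\label{kill}
(\partial_\vartheta^2+1)\,\mathbf n(0,\vartheta)=0 .
\end{equation}
Now treat $s$ and $\mathbf a$ as independent variables with $|s|,\norm{\mathbf a}_\infty\le1/4$, and fix the amplitudes of $\rI_\pm\to\rI_\pm$ and $\rII\to\rII$ by normalization. Each type then has a unit vector $r\in\mathbb R^4$ of amplitudes. Controlled on the type in the first register, $U(s,\mathbf a)$ applies
\[
\frac{2(r+e_0)(r+e_0)^T}{\norm{r+e_0}^2}-I
\]
to the two type qubits of the second register, which maps $e_0=\ket{00}$ to $r$. It applies Hadamard gates to the other qubits of that register. The derivatives of $U(s,\mathbf a)$ of any fixed order are bounded by absolute constants.

\emph{Derivatives of the output.} Consider an algorithm with $q\ge1$ calls, and suppose that $q\le c_2\delta^{-1/3}$ for a small absolute constant $c_2$. Let $\rho(s,\mathbf a)$ be the probability that its output lies in $\rII$. By (ii), $\rho$ is a matrix element of a product of $2q$ controlled copies of $U$ or $U^\dagger$ with fixed contractions. By the product rule, its derivatives of order $j$ are $\CO(q^j)$ for each fixed $j$. Taylor's formula in $\mathbf a$ gives
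\[
\tilde\rho(s,\vartheta):=\rho(s,\sqrt\delta\,\mathbf n)=\rho(s,0)+\sqrt\delta\,\mathbf n\cdot\partial_{\mathbf a}\rho(s,0)+\delta\int_0^1(1-\lambda)\,\mathbf n^T\partial_{\mathbf a}^2\rho(s,\lambda\sqrt\delta\,\mathbf n)\,\mathbf n\,d\lambda .
\]
Apply the functional
\[
\mathcal L=\partial_s\partial_\vartheta(\partial_\vartheta^2+1)\big|_{s=\vartheta=0}.
\]
The first term gives $0$. In the second term, the part in which $\partial_s$ falls on $\partial_{\mathbf a}\rho$ vanishes by \eqref{kill}, and the rest is $\CO(q\sqrt\delta)$. The integrand of the third term is $\CO(q^2)$. Each derivative in $\vartheta$ multiplies this bound by $\CO(1+q\sqrt\delta)=\CO(1)$, and the derivative in $s$ multiplies it by $\CO(q)$. Hence
\[
|\mathcal L\tilde\rho|=\CO\big(q\sqrt\delta+q^3\delta\big)\le\tfrac12 .
\]
On the other hand, $\partial_s\pi(\rII)=\frac14\sin2\vartheta$ at $s=0$, so $\mathcal L\pi(\rII)=-3/2$. The error $\phi=\tilde\rho-\pi(\rII)$ therefore satisfies $|\mathcal L\phi|\ge1$.

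If the algorithm is correct, then $|\phi|\le\epsilon$ on $[0,3\omega]^2$. The derivatives of $\phi$ of order at most five are $\CO(q^5)$. Replacing the derivatives in $\mathcal L$ by forward differences of step $\omega$ gives
\[
1\le|\mathcal L\phi|=\CO\big(\epsilon\,\omega^{-4}+\omega q^5\big)=\CO\big(c'c_1^{-4}+\delta^{1/3}\big).
\]
This is a contradiction when $c'$ is small enough. An algorithm with no calls is covered by adding an idle call, since $c_2\delta^{-1/3}\ge1$ for small $c'$. This proves (iii).

\end{document}
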